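\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem*{thmA}{Theorem 1a}
\newtheorem*{thmB}{Theorem 1b}
\newtheorem*{thmG}{Theorem 2}
\newtheorem*{lemL}{Lemma 3}

\begin{document}

\title{A Short Proof of Lower Bounds for Structural Change Detection in Ising and Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gangrade, Nazer and Saligrama gave lower bounds on the number of samples needed to decide whether two Ising models, or two Gaussian Markov random fields, have the same graph. We give a short, self-contained proof of these bounds. The principal one is exponential in the maximum degree $d$, and was obtained by estimating the second moment of the likelihood ratio for deleting an edge from a clique. We insert the edge instead. The likelihood ratio is then at most the reciprocal of the probability that the two endpoints agree, and this probability is controlled by one use of the binomial theorem. The argument needs a weaker hypothesis and improves the bound by a factor of at least $\frac83\sqrt d$. The other two bounds follow from the orthogonality of single-edge perturbations of a product law.
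\end{abstract}

\section{Introduction}

A Markov random field (MRF) comes with a graph that records the conditional independences among its $p$ variables. In \emph{structural change detection}, one has a dataset from each of two unknown MRFs and must say whether their graphs coincide. The answer is a single bit, so one might hope to get by with far less data than it takes to learn either graph.

Gangrade, Nazer and Saligrama \cite{GNS17} showed that the data cost is nevertheless high for graphs of maximum degree $d$, even when only one edge changes. For Ising models whose edge weights have magnitudes in $[\alpha,\beta]$, they proved a bound of order $\alpha^{-2}\log p$ and a low-temperature bound of order $e^{2\beta d}(e^{4\beta}+d)^{-1}\log(p/d)$. For Gaussian MRFs whose non-zero partial correlations have magnitude at least $\gamma$, they proved a bound of order $\gamma^{-2}\log p$. Most of the work lies in the low-temperature bound.

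This paper proves all three bounds from first principles, with no loss in constants or parameter ranges. The main step is the following observation. If $Q$ is obtained from an Ising model $P$ by inserting an edge $(u,v)$ of positive weight, then
\[
\frac{Q(x)}{P(x)}\le \frac{1}{P(X_u=X_v)}\qquad\text{for every }x .
\]
So an edge is hard to notice if its endpoints nearly always agreed before it was inserted. For a clique missing the edge $(u,v)$, a crude count shows that they do.

\subsection{Comparison to Prior Work}

The low-temperature proof in \cite{GNS17} starts from disjoint cliques and deletes an edge. In that direction the likelihood ratio is about $e^{2\beta}$ on a rare event, so its maximum is too large to be of use, and its second moment must be estimated to within an exponentially small error. This takes a comparison of two partition functions and the analysis of a weighted Curie--Weiss sum. The terms of such sums are shown to decrease by extending the log-ratio of consecutive terms to a real variable and studying its derivative and roots. With the direction reversed, the maximum of the likelihood ratio is already small enough, and none of these steps is needed. In the Gaussian case, \cite{GNS17} perturbs the precision matrix, evaluates a determinant for each way in which two edges can overlap, and checks a final inequality numerically. We perturb the covariance matrix, which makes distinct alternatives uncorrelated and leaves one two-dimensional integral.

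The sequel \cite{GNS20} treats changes of many edges and captures a dependence on $\alpha$ at low temperature. Precise control of $\chi^2$-divergences between clique-like models remains its main technical difficulty. For single-edge changes, the exponential term of \cite[Thm.~5]{GNS20} is $e^{2\beta(d-3)}/(d^6\sinh^2\alpha)$ up to an unspecified constant, so that theorem does not subsume the bound considered here.

Our ingredients have the following antecedents.
\begin{itemize}
\item The reduction in Lemma 3 is the standard $\chi^2$ form of Le Cam's method, as used in \cite{ABL12,GNS17}. The ensemble for Theorem 1a is that of \cite{GNS17}.
\item The clique with a missing edge is due to Santhanam and Wainwright \cite{SW12}. They, and later Shanmugam et al.~\cite{STDR14}, bound Kullback--Leibler divergences by showing that the ends of the missing edge are highly correlated.
\item The closest construction is that of Neykov and Liu \cite[Thm.~2.6]{NL19}, who apply the $\chi^2$ method to the insertion of an edge in one of many copies of a graph containing a biclique. Their bound has exponent at most $\beta d$, rather than about $2\beta d$.
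\item Our binomial estimate is the classical one for a sum over the cuts of a complete graph, familiar from the connectivity of random graphs \cite{Gil59}.
\item Gaussian alternatives with one correlated pair are standard in independence testing; see, e.g., \cite{HCL17}.
\end{itemize}
What we add is that the pointwise inequality above, together with the cut estimate, gives the low-temperature theorem in full, and in a stronger form.

\medskip
\noindent\emph{Organisation:} Definitions are in \S\ref{sec:def}. In \S\ref{sec:results} we state the bounds and check that they imply those of \cite{GNS17}. All proofs are in \S\ref{sec:proofs}.

\medskip
\noindent\emph{Notation:} Logarithms are natural. The $i$th coordinate of a vector $X$ is $X_i$, and the $t$th sample of a dataset is $X^{(t)}$. We write $\E_P$ for expectation under $P$, and $K_{d+1}$ for the complete graph on $d+1$ nodes.

\section{Definitions and Problem Statement}\label{sec:def}

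The setting is that of \cite{GNS17}. Throughout, $1\le d\le p-1$ and $0<\alpha\le\beta$.

\subsection{Markov Random Fields}

The zero-field \emph{Ising model} with weights $(\theta_{ij})_{i<j}$ is the law on $\{\pm1\}^p$ given by
\[
P(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big).
\]
The edges of its graph $G(P)$ are the pairs with $\theta_{ij}\ne0$. The class $\mathcal I_{p,d}(\alpha,\beta)$ consists of the models with maximum degree at most $d$ and with $\alpha\le|\theta_{ij}|\le\beta$ on every edge.

A centred \emph{Gaussian MRF} is a law $P=N(0,A^{-1})$ on $\mathbb R^p$, where the precision matrix $A$ is positive definite. The edges of $G(P)$ are the pairs $i\neq j$ with $A_{ij}\ne0$. The class $\mathcal N_{p,d}(\gamma)$ consists of the models with maximum degree at most $d$ and with $A_{ij}^2\ge\gamma^2A_{ii}A_{jj}$ on every edge.

\subsection{The Change Detection Problem}

Fix a class $\mathcal M$ of MRFs. We observe $X^{(1)},\dots,X^{(n_1)}\sim P_1$ and $\widetilde X^{(1)},\dots,\widetilde X^{(n_2)}\sim P_2$, all independent, where $P_1,P_2\in\mathcal M$ are unknown. A \emph{detector} is a $\{0,1\}$-valued function $\phi$ of the data. Its risk is the sum of its worst-case false alarm and miss probabilities over $\mathcal M$,
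\[
R(\phi)=\sup_{G(P_1)=G(P_2)}\mathbb P(\phi=1)+\sup_{G(P_1)\ne G(P_2)}\mathbb P(\phi=0).
\]
For $\delta\in[0,1]$, the detector is \emph{$\delta$-reliable} if $R(\phi)<\delta$.

\section{Theorem Statements and Nature of Results}\label{sec:results}

The theorems are numbered to match their counterparts in \cite{GNS17}. Each holds for all $\delta\in[0,1]$.

\subsection{Ising Model}

\begin{thmA}
If there is a $\delta$-reliable detector over $\mathcal I_{p,d}(\alpha,\beta)$, then
\[
\min(n_1,n_2)>\frac{\log\big(1+4(1-\delta)^2\binom p2\big)}{\log(1+\tanh^2\alpha)} .
\]
\end{thmA}

\begin{thmB}
Suppose that $d\ge2$ and $\beta(d-1)\ge\log(d-1)$. If there is a $\delta$-reliable detector over $\mathcal I_{p,d}(\alpha,\beta)$, then
\[
\min(n_1,n_2)>\frac{e^{2\beta(d-1)}}{6}\,\log\Big(1+4(1-\delta)^2\Big\lfloor\frac p{d+1}\Big\rfloor\Big).
\]
\end{thmB}

\noindent\emph{Proof sketch:} In both cases we fix a base model and insert one edge at one of several places, chosen so that the resulting likelihood ratios are uncorrelated. For Theorem 1a the base graph is empty. For Theorem 1b it is a disjoint union of cliques that each lack one edge, and the change completes one of them.

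\subsubsection{Remarks, and comparison with the original bounds}

Theorem 1a is exactly \cite[Thm.~1a]{GNS17}. The original Theorem 1b assumes $d\ge4$ and $\beta(d-3)\ge\log d$, which imply our hypotheses. Its conclusion has the same logarithm, with the prefactor $e^{2\beta d}/(8(e^{4\beta}+d))$. The ratio of our prefactor to this one is
\[
\tfrac43\big(e^{2\beta}+de^{-2\beta}\big)\ge\tfrac83\sqrt d>1,
\]
so the original statement follows.

\subsection{Gaussian MRFs}

\begin{thmG}
Suppose that $0<\gamma<1$. If there is a $\delta$-reliable detector over $\mathcal N_{p,d}(\gamma)$, then
\[
\min(n_1,n_2)>\frac{\log\big(1+4(1-\delta)^2\binom p2\big)}{-\log(1-\gamma^2)} .
\]
\end{thmG}

\noindent\emph{Remark:} The bound of \cite[Thm.~2]{GNS17} is $\frac1{2\gamma^2}\log(1+(1-\delta)^2p)$, for $\gamma\le0.39$. It follows from Theorem 2 for all $\gamma\le1/\sqrt2$, since $4\binom p2\ge p$ and, in that range, $-\log(1-\gamma^2)\le\gamma^2/(1-\gamma^2)\le2\gamma^2$.

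\section{Proofs}\label{sec:proofs}

We first give the reduction shared by the three theorems, then the two bounds that start from the empty graph, and then the low-temperature bound.

\subsection{Lower Bounding Technique}

\begin{lemL}
Let $P,Q_1,\dots,Q_r\in\mathcal M$, with $G(Q_k)\ne G(P)$ for all $k$. Suppose that for some $V>1$ the likelihood ratios $\ell_k=\dd Q_k/\dd P$ satisfy
\[
\E_P[\ell_j\ell_k]=1\quad(j\ne k),\qquad \E_P[\ell_k^2]\le V .
\]
If there is a $\delta$-reliable detector over $\mathcal M$, then
\[
\min(n_1,n_2)>\frac{\log(1+4(1-\delta)^2r)}{\log V}.
\]
\end{lemL}

\begin{proof}
By symmetry, assume $n:=n_2\le n_1$. Let $\E$ denote expectation when both datasets come from $P$, and put $L=\frac1r\sum_k\prod_{t=1}^n\ell_k(\widetilde X^{(t)})$. Then $\E L=1$ and
\[
\E[(L-1)^2]=\frac1{r^2}\sum_{j,k}\Big(\big(\E_P[\ell_j\ell_k]\big)^n-1\Big)\le\frac{V^n-1}{r}.
\]
The risk of a detector $\phi$ is at least its false alarm probability at $(P,P)$ plus its average miss probability over the pairs $(P,Q_k)$. If $\phi$ is $\delta$-reliable, Cauchy--Schwarz therefore gives
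\[
\delta>\E[\phi]+\E[L(1-\phi)]=1-\E\big[(L-1)(\phi-\tfrac12)\big]\ge1-\frac12\sqrt{\frac{V^n-1}{r}} .
\]
Hence $V^n>1+4(1-\delta)^2r$.
\end{proof}

\subsection{Proof of Theorem 1a}

Let $P$ be uniform on $\{\pm1\}^p$, and let $Q_{ij}$ have the single edge $(i,j)$, of weight $\alpha$. Then
\[
\ell_{ij}(x)=\frac{e^{\alpha x_ix_j}}{\cosh\alpha}=1+x_ix_j\tanh\alpha .
\]
Under $P$, the products $X_iX_j$ with $i<j$ are centred and orthonormal. So Lemma 3 applies with $r=\binom p2$ and $V=1+\tanh^2\alpha$. \qed

\subsection{Proof of Theorem 2}

Let $P$ be the standard Gaussian law on $\mathbb R^p$. Obtain $Q_{ij}$ from it by changing the covariance of $(X_i,X_j)$ to
$\Sigma=\left(\begin{smallmatrix}1&\gamma\\\gamma&1\end{smallmatrix}\right)$.
Since $\Sigma^{-1}$ is proportional to
$\left(\begin{smallmatrix}1&-\gamma\\-\gamma&1\end{smallmatrix}\right)$,
the law $Q_{ij}$ lies in $\mathcal N_{p,d}(\gamma)$ and has the single edge $(i,j)$.

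Under $Q_{ij}$, each of $X_i$ and $X_j$ is still standard normal. Thus integrating $\ell_{ij}(x_i,x_j)$ against $N(0,1)$ in either argument gives $1$. Given two distinct pairs, the first has a node outside the second, and integrating out that coordinate shows that $\E_P[\ell_{ij}\ell_{uv}]=\E_P[\ell_{uv}]=1$. Also,
\[
\E_P[\ell_{ij}^2]=\frac1{2\pi\det\Sigma}\int_{\mathbb R^2}e^{-z^\top(2\Sigma^{-1}-I)z/2}\,\dd z=\frac1{\det\Sigma}=\frac1{1-\gamma^2},
\]
because $2\Sigma^{-1}-I$ has the positive eigenvalues $\frac{1-\gamma}{1+\gamma}$ and $\frac{1+\gamma}{1-\gamma}$, whose product is $1$. Apply Lemma 3 with $r=\binom p2$ and $V=1/(1-\gamma^2)$. \qed

\subsection{Proof of Theorem 1b}

Put $m=d-1$ and $r=\lfloor p/(d+1)\rfloor$. Take $r$ disjoint copies of $K_{d+1}$, remove one edge from each, and leave any remaining nodes isolated. Let $P$ have weight $\beta$ on every edge of this graph, and let $Q_k$ have, in addition, weight $\beta$ on the missing edge of the $k$th copy. All these models lie in $\mathcal I_{p,d}(\alpha,\beta)$.

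\medskip
\noindent\emph{The likelihood ratio.} If $(u,v)$ is the edge inserted by $Q_k$, then
\begin{equation}\label{eq:pointwise}
\ell_k(x)=\frac{e^{\beta x_ux_v}}{\E_P[e^{\beta X_uX_v}]}\le\frac{e^\beta}{e^\beta P(X_u=X_v)}=1+\frac{P(X_u\ne X_v)}{P(X_u=X_v)} .
\end{equation}

\noindent\emph{The odds of disagreement.} Under $P$, a configuration of the $k$th copy has probability proportional to the mass $e^{-2\beta c}$, where $c$ is the number of edges whose ends disagree. The event $x_u=x_v$ contains the two constant configurations, so its mass is at least $2$. For each of the two ways to have $x_u\ne x_v$, every one of the other $m$ nodes disagrees with exactly one of $u$ and $v$. If $j$ of these nodes have spin $-1$, then $c=m+j(m-j)$. Therefore
\begin{align*}
\frac{P(X_u\ne X_v)}{P(X_u=X_v)}
&\le e^{-2\beta m}\sum_{j=0}^m\binom mj e^{-2\beta j(m-j)}\\
&\le 2e^{-2\beta m}\sum_{j\le m/2}\binom mj m^{-j}
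\;\le\;2e^{-2\beta m}\Big(1+\frac1m\Big)^m\;\le\;6e^{-2\beta m}.
\end{align*}
The second inequality uses the symmetry $j\leftrightarrow m-j$, and the fact that $2\beta(m-j)\ge\beta m\ge\log m$ for $j\le m/2$.

\medskip
\noindent\emph{Conclusion.} We have shown that $0\le\ell_k\le V:=1+6e^{-2\beta m}$, so $\E_P[\ell_k^2]\le V\,\E_P[\ell_k]=V$. Distinct $\ell_k$ depend on distinct components of $G(P)$, so they are independent under $P$, each with mean $1$. Lemma 3 and the inequality $\log V\le6e^{-2\beta(d-1)}$ give the theorem. \qed

\section{Discussion}

We close with two comments on the scope of the argument.
\begin{enumerate}
\item Inequality \eqref{eq:pointwise} holds for any base Ising model, whatever the signs of its weights. To get a lower bound for another class of graphs, it is enough to find a model with many components, each containing two non-adjacent nodes that rarely disagree and that can be joined by a positive edge without leaving the class.
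\item The same inequality discards the weight of the inserted edge. It therefore cannot show the extra difficulty of detecting a very weak edge among strong ones, for which see \cite{GNS20}. We make no claim that Theorem 1b is tight over $\mathcal I_{p,d}(\alpha,\beta)$.
\end{enumerate}

\end{document}
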